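\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\Cavg}{C_{\rm avg}}
\newcommand{\RG}{R_{\rm G}}

\begin{document}
\title{Alignment versus Gaussian Layering: High-SNR Average Sum Capacity\\ for Classes of Finite-State Multiaccess Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two users communicate over a Gaussian multiple access channel with finite-state slow fading known only to the receiver. We study the largest average sum-rate over all codes and all assignments of messages to channel states. For almost all values of the gains, we determine it up to an error that vanishes at high signal-to-noise ratio in three settings. The first is the two-state channel in an explicit parameter range, which for equiprobable states covers gain ratios up to $7/2$. The second is the channel with any number of states, under explicit conditions that hold when the gains are close enough together. The third is quantized Rayleigh fading, where the power $P$ grows first and the quantization is then refined. There the capacity is $\frac12\log P-0.0998\ldots$ nats, which is the mean of the lower half of the instantaneous sum capacity, and every Gaussian superposition scheme loses at least $2.8$~dB. The converse uses the entropy power inequality of Artstein, Ball, Barthe and Naor to bound the rate lost to undecoded signals. The matching codes use aligned discrete inputs during a vanishing fraction of the time.
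\end{abstract}

\section{Introduction}

A transmitter that does not know its slowly fading channel can send several streams and let the receiver recover those that the channel supports. This is the broadcast approach~\cite{Cover,Shamai97,SS03}. For one user with one antenna, the channel states form a degraded broadcast channel, so superposition of Gaussian codebooks maximizes the average rate.

The states of a multiple access channel (MAC) have no such order. Shamai~\cite{Shamai00} applied single-user layering to each transmitter. Minero and Tse~\cite{MT} found the sum-rate trade-off of the two-state MAC when each user has one stream for each state of its own link. Kazemi and Tajer~\cite{KT} showed that the average rate improves when streams are assigned to the \emph{joint} state of the two links. Their inner and outer bounds concern one message assignment and do not meet. For on--off fading, Minero, Franceschetti and Tse~\cite{MFT} allowed arbitrary assignments and obtained constant-gap results. These works are surveyed in~\cite{TSS}. They leave open how large the average sum-rate can be when adaptation to the joint state is unrestricted, and whether Gaussian layering attains it.

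We answer both questions at high signal-to-noise ratio (SNR) for classes of channels in the model of~\cite{KT}. The gains must satisfy an irrationality condition, which holds almost everywhere.
\begin{itemize}
\item For two states, in an explicit range of parameters, the capacity has a closed form (Theorem~\ref{th:two}). Two streams per user suffice.
\item For any number of states, under conditions that limit the spread of the gains, the capacity is the mean of the lower half of the instantaneous sum capacity, after all states with equal gains are treated as the weakest one (Theorem~\ref{th:multi}).
\item For quantized Rayleigh fading, we find the limit of the high-SNR capacity as the quantization is refined. It exceeds the rate of every Gaussian superposition scheme by more than $0.33$ nat per real channel use (Theorem~\ref{th:ray}).
\end{itemize}
The underlying upper bounds hold at every SNR. We do not determine the capacity for arbitrary fading laws.

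The main step is an outer bound for arbitrary codes (Theorem~\ref{th:outer}). A code can exploit a stronger link only if it leaves estimation error at the weaker one. We show that this error costs rate, even when the users align their undecoded signals. The proof combines the relation between mutual information and minimum mean-square error (MMSE)~\cite{GSV} with the entropy power inequality of~\cite{ABBN,MB,MG}. Studying codes through their MMSE follows~\cite{BS}. Without its MMSE terms, our bound is a genie argument of the kind used in~\cite{MFT}.

The codes borrow two known ideas. Integer signals overlap under equal gains and separate under irrational ones~\cite{EO,Mot}, a fact applied to finite-state compound channels in~\cite{GJW}. Mixed discrete and Gaussian inputs can be treated as noise at small cost~\cite{DTD}. We confine the discrete signals to a vanishing fraction of time, which removes the constant losses usual in these methods.

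Section~\ref{sec:model} gives the model. Section~\ref{sec:two} treats two states and presents the outer bound. Section~\ref{sec:multi} treats more states, and Section~\ref{sec:conc} concludes. The proofs are in the appendices.

\section{Channel Model}\label{sec:model}

The receiver observes
\[
Y=\sqrt{S_1}\,X_1+\sqrt{S_2}\,X_2+N,
\]
where $N$ is real white Gaussian noise of unit variance. The state $\sigma=(S_1,S_2)$ is fixed over a block of length $n$ and is known only to the receiver. The gains are independent, and each takes the values $0<\alpha_1<\dots<\alpha_\ell$ with positive probabilities $p_1,\dots,p_\ell$, where $\ell\ge2$. Every codeword satisfies $\|x\|^2\le nP$. Logarithms are natural, and $C(x)=\frac12\log(1+x)$.

Each user has any finite number of independent uniform messages, called streams, and encodes them jointly in any manner. Each state $\sigma$ is assigned a set $D(\sigma)$ of streams, with total rate $R(\sigma)$. The rates and the assignment are achievable if, in every state, the probability of decoding $D(\sigma)$ incorrectly tends to zero as $n\to\infty$. The \emph{average sum capacity} $\Cavg(P)$ is the supremum of $\E R(\sigma)$ over all achievable choices. It is the multiuser form of expected capacity~\cite{EGL}.

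The \emph{ratio} of the state $(s_1,s_2)$ is $\xi=\sqrt{s_2/s_1}$. States with $s_1=s_2$ are \emph{diagonal}. The gains are \emph{generic} if the ratios of any two distinct states, not both diagonal, have an irrational quotient. Each such quotient is a nonconstant monomial in the $\sqrt{\alpha_m}$, so Lebesgue-almost all gains are generic.

\section{Two-state Channels ($\ell=2$)}\label{sec:two}

For two states we write $p=p_1$, $q=1-p$ and $\beta=\alpha_2/\alpha_1$.

\subsection{Background: Gaussian Superposition}

The following benchmark is defined for every $\ell$. There are finitely many streams and a finite time-sharing variable $Q$. Stream $j$ belongs to user $i(j)$ and has a Gaussian codebook of variance $v_j(Q)$. Each user sends the sum of its codewords, with average power at most $P$. For a set $A$ of streams, let $r(A)$ be its total rate and put
\[
\phi_\sigma(A)=\E_Q\, C\Big(\sum_{j\in A}s_{i(j)}v_j(Q)\Big).
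\]
The receiver jointly decodes $D=D(\sigma)$ and treats the other streams as noise. The rate constraints are
\begin{equation}\label{eq:gauss}
r(A)\le\phi_\sigma(A\cup D^c)-\phi_\sigma(D^c)\qquad\text{for all }A\subseteq D .
\end{equation}
Let $\RG(P)$ be the supremum of the average rates of these \emph{Gaussian superposition schemes}. They include the schemes of~\cite{MT,KT}.

\subsection{Adapting Streams to the Ratio of the Gains}\label{sec:slots}

An \emph{aligned segment of weight $x$ for the ratio $\xi$} occupies a fraction $x/\log L$ of the time. In it, the users' code symbols are $dZ_1$ and $dZ_2/\xi$, with $Z_1,Z_2$ independent and uniform on $\{1,\dots,L\}$. A state of ratio $\xi'$ receives a multiple of $Z_1+(\xi'/\xi)Z_2$ in noise. This sum takes fewer than $2L$ values if $\xi'=\xi$, and it determines $(Z_1,Z_2)$ if $\xi'/\xi$ is irrational.

Let $d\to\infty$ and then $L\to\infty$. The fraction of time tends to zero. The contributions of the segment to mutual information, per channel use of the whole block, tend to the values in Table~\ref{tab:seg}.

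\begin{table}[h]
\centering
\caption{Limiting contributions of an aligned segment of weight $x$}\label{tab:seg}
\begin{tabular}{|c||c|c|}
\hline
 & one input, given the other & both inputs\\ \hline\hline
$\xi'=\xi$ & $x$ & $x$\\ \hline
$\xi'/\xi$ irrational & $x$ & $2x$\\ \hline
\end{tabular}
\end{table}

For two states, each user superimposes two streams. The base stream is Gaussian, takes almost all the power, and is always decoded. Codewords of the second stream are discrete on an aligned segment for the ratio $1$, and are Gaussian with bounded power elsewhere. The second streams are decoded in every state except $(\alpha_1,\alpha_1)$.

\subsection{Achievable Rate}

Define the concave function
\[
g(\mu)=(1-2p^2)\,C\big((\beta-1)\mu\big)+p^2\log(1-\mu/2),\qquad 0\le\mu\le1,\quad p\le 1/\sqrt2 .
\]

\begin{theorem}[Achievable Rate]\label{th:ach}
Let $\ell=2$ and $p\le1/\sqrt2$, and let $\sqrt\beta$ be irrational. If $0\le\mu\le\min\{\frac12,\frac{2(\beta-1)}{2\beta-1}\}$, then
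\[
\liminf_{P\to\infty}\,[\Cavg(P)-C(2\alpha_1P)]\ge g(\mu).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:ach}.\end{proof}

\subsection{Outer Bound}

The next theorem holds for every $\ell$. Let $X_1,X_2\in\mathbb R^n$ be the transmitted codewords, and put $X_0=X_1+X_2$. For $\sigma=(s_1,s_2)$, let $Z_\sigma=\sqrt{s_1}X_1+\sqrt{s_2}X_2$ and $Y_\sigma=Z_\sigma+N$. Write $\mmse(Z|Y)=\E\|Z-\E[Z|Y]\|^2$, and define
\[
\rho_i(s)=\tfrac1nI(X_i;\sqrt sX_i+N),\qquad
I(\sigma)=\tfrac1nI(Z_\sigma;Y_\sigma),\qquad
\mu(\sigma)=\tfrac1n\mmse(Z_\sigma|Y_\sigma).
\]
Then $0\le\mu(\sigma)\le1$, and independence of the users gives $I(\sigma)\le C((s_1+s_2)P)$. By~\cite{GSV}, each $\rho_i$ is nondecreasing, concave and differentiable, with $\rho_i(0)=0$ and
\begin{equation}\label{eq:immse}
s\rho_i'(s)=\tfrac1{2n}\mmse(\sqrt sX_i\,|\,\sqrt sX_i+N)\le\tfrac12 .
\end{equation}
Revealing one user's codeword cannot increase the MMSE. Therefore
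\begin{equation}\label{eq:mu}
\mu(\sigma)/2\ge\max_{i=1,2}s_i\rho_i'(s_i),\qquad \mu(s,s)/2=s\rho_0'(s).
\end{equation}

\begin{theorem}[Outer Bound]\label{th:outer}
For any $\ell$, any $P$, and any sequence of codes with fixed rates and vanishing error probability, there are $\epsilon_n\to0$ such that every state satisfies
\begin{align}
R(\sigma)&\le\sum_{i=1}^2\big[\rho_i(s_i)-s_i\rho_i'(s_i)\big]+\epsilon_n,\label{eq:oa}\\
R(\sigma)&\le2I(\sigma)-\sum_{i=1}^2\rho_i(s_i)+\log\big(1-\mu(\sigma)/2\big)+\epsilon_n.\label{eq:ob}
\end{align}
\end{theorem}
\begin{proof}See Appendix~\ref{app:outer}.\end{proof}

For $\lambda\in[0,2]$, combine these bounds with weights $1-\lambda/2$ and $\lambda/2$, and use $\log(1-x)\le-x$:
\begin{equation}\label{eq:mix}
R(\sigma)\le\lambda I(\sigma)+(1-\lambda)\sum_{i=1}^2\rho_i(s_i)
-\Big(1-\frac\lambda2\Big)\sum_{i=1}^2s_i\rho_i'(s_i)-\frac\lambda2\cdot\frac{\mu(\sigma)}2+\epsilon_n .
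\end{equation}
We will let $\lambda$ depend on the state, with $\E\lambda=1$. On averaging, only increments of the unknown functions $\rho_i$ remain, and the negative terms pay for them. All later steps hold for each fixed $n$, so we omit $\epsilon_n$.

\begin{theorem}[Two-state Capacity]\label{th:two}
Let $\ell=2$, let $G=\max_{0\le\mu\le1/2}g(\mu)$, and assume
\begin{equation}\label{eq:range}
\max\{p,q\}\le1/\sqrt2,\qquad(2p-1)\beta\le p,\qquad(p^2+3q^2)\beta\le3+2p^2 .
\end{equation}
Then $\Cavg(P)\le C(2\alpha_1P)+G$ for every $P$. If, in addition, $\sqrt\beta$ is irrational and either $\beta\ge3/2$ or $p^2\ge3/16$, then
\[
\Cavg(P)=C(2\alpha_1P)+G+o(1)\qquad\text{as }P\to\infty .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:two}.\end{proof}

\begin{corollary}
For $p=1/2$, $\beta\le7/2$ and irrational $\sqrt\beta$,
\[
\lim_{P\to\infty}[\Cavg(P)-C(2\alpha_1P)]=
\begin{cases}
0,&1<\beta\le3/2,\\[2pt]
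\frac14\log\frac{(2\beta-1)^2}{8(\beta-1)},&3/2\le\beta\le2,\\[4pt]
\frac14\log\frac{3(\beta+1)}8,&2\le\beta\le7/2 .
\end{cases}
\]
\end{corollary}
\begin{proof}
The hypotheses of Theorem~\ref{th:two} hold. The maximizer is the point of $[0,\frac12]$ nearest to $1-\frac1{2(\beta-1)}$.
\end{proof}

\subsection{Numerical Evaluations}

For $p=1/2$ and $\beta=2$, the limit in the corollary is $\frac14\log\frac98=0.0294\ldots$. Gaussian superposition cannot reach it. In such a scheme, put $U=D(\alpha_1,\alpha_1)$. By~\eqref{eq:gauss},
\[
r(U)\le C(2\alpha_1P)-\phi_{(\alpha_1,\alpha_1)}(U^c),\qquad R(\sigma)\le r(U)+\phi_\sigma(U^c).
\]
Use the second bound in the other three states, and apply concavity of $C$ to the two mixed states. This gives
\[
\RG(P)-C(2\alpha_1P)\le\tfrac14\max_{a\ge0}\,[2C(3a)+C(4a)-4C(2a)]=0.0240\ldots,
\]
with the maximum at $a=1/\sqrt{12}$. The gap is small here, but it can be much larger with more states.

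\section{Multi-state Channels ($\ell\ge2$)}\label{sec:multi}

\subsection{Codebook Assignment and Decoding}

Besides the base streams, we use one aligned segment and one pair of streams for each ratio. The receiver discards the pair that belongs to its own ratio and decodes all the others. Discarding a pair of weight $x$ loses rate $2x$ and frees capacity $x$ for the base streams. A state whose sum capacity is $x$ below a target rate can thus deliver the target minus $2x$.

All diagonal states have the same ratio, so they discard the same pair. Accordingly, define
\[
\widetilde T=\begin{cases}S_1+S_2,&S_1\ne S_2,\\ 2\alpha_1,&S_1=S_2.\end{cases}
\]
Fix a median of $\widetilde T$. Let $\lambda(\sigma)$ be $2$ when $\widetilde T$ is below it and $0$ when $\widetilde T$ is above it. At the median, let $\lambda$ be the constant in $[0,2]$ that makes $\E\lambda=1$. Then $\E[\lambda C(P\widetilde T)]$ is the mean of the lower half of the distribution of $C(P\widetilde T)$.

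\subsection{Average Sum Capacity}

A \emph{sharing rule} is a function $w\ge0$ with $w(s,s')+w(s',s)\le1$ and $w(s,s)=0$. It divides the MMSE term of~\eqref{eq:mix} between the users. Put $\kappa=1-\frac\lambda2+\frac\lambda2w(S_1,S_2)$. The following conditions ensure that the negative terms in~\eqref{eq:mix} are large enough:
\begin{align}
\E[(1-\lambda)\min(S_1,\theta)]&\le\E[\kappa S_1\one\{S_1<\theta\}]&&\text{for all }\theta>0,\label{eq:H1}\\
2\sum_mp_m^2\,[\min(\alpha_m,\theta)-\min(\alpha_1,\theta)]&\le\sum_{m:\,\alpha_m<\theta}p_m^2\alpha_m&&\text{for all }\theta>0.\label{eq:H0}
\end{align}
It suffices to check them at $\theta=\alpha_2,\dots,\alpha_\ell$.

\begin{theorem}[Multi-state Capacity]\label{th:multi}
\leavevmode
\begin{enumerate}
\item[(i)] For generic gains and any probabilities, $\Cavg(P)\ge\E[\lambda C(P\widetilde T)]-o(1)$ as $P\to\infty$.
\item[(ii)] If \eqref{eq:H0} holds, and \eqref{eq:H1} holds for some sharing rule, then $\Cavg(P)\le\E[\lambda C(P\widetilde T)]$ for every $P$.
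\item[(iii)] For every $\ell$ and all $p_1,\dots,p_\ell$, the hypotheses of (ii) hold when $\alpha_\ell/\alpha_1$ is close enough to $1$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:multi}.\end{proof}

For generic gains satisfying these conditions, the high-SNR limit thus exceeds the single-layer rate $C(2\alpha_1P)$ exactly when $\sum_mp_m^2<1/2$.

\begin{corollary}
For three equiprobable generic gains with $4\alpha_2\le5\alpha_1$ and $\alpha_2+2\alpha_3\le5\alpha_1$,
\[
\Cavg(P)=\tfrac23C(2\alpha_1P)+\tfrac13C((\alpha_1+\alpha_2)P)+o(1).
\]
\end{corollary}
\begin{proof}
The two inequalities are~\eqref{eq:H0}. Here $\lambda$ is $2$ on the diagonal, $3/2$ at $(\alpha_1,\alpha_2)$ and $(\alpha_2,\alpha_1)$, and $0$ elsewhere. Take $w=\one\{s<s'\}$. For $\theta>\alpha_1$, the left side of~\eqref{eq:H1} is at most $(\alpha_3-\alpha_1)/9\le\alpha_1/9$, and the right side is at least $2\alpha_1/9$.
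\end{proof}

\begin{remark}
The code for this corollary delivers less in the strongest state $(\alpha_3,\alpha_3)$ than in $(\alpha_1,\alpha_2)$. It therefore lies outside the ordering of~\cite{KT}, in which stronger states decode more streams.
\end{remark}

\subsection{Quantized Rayleigh Fading}

The method also covers some laws with a wide spread. Let $S_1^*,S_2^*$ be independent exponential variables of mean one. Let $S_i$ be the largest level $\alpha_m$ not exceeding $S_i^*$, or $\alpha_1$ if there is none. Call a sequence of level sets \emph{fine} if
\[
\eta=\big(\max_mp_m\big)\big(1+\log(\alpha_\ell/\alpha_1)\big)\to0 .
\]
Small generic perturbations of the quantiles $\alpha_m=-\log(1-\frac m{\ell+1})$ are an example. The sum $T=S_1^*+S_2^*$ has density $f(t)=te^{-t}$ and median $M\approx1.678347$.

\begin{theorem}[Quantized Rayleigh Fading]\label{th:ray}
Along any fine sequence of generic level sets, the following hold.
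\begin{enumerate}
\item[(i)] The lower and upper limits of $\Cavg(P)-\frac12\log P$ as $P\to\infty$ both converge to
\[
\E\big[\tfrac12\log T\,\big|\,T\le M\big]=-0.0998\ldots
\]
\item[(ii)] Gaussian superposition satisfies
\[
\limsup_{\ell\to\infty}\ \limsup_{P\to\infty}\ [\RG(P)-\tfrac12\log P]<-0.43 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendices~\ref{app:ray} and~\ref{app:check}.\end{proof}

\begin{remark}
The difference exceeds $0.33$ nat, or $2.8$~dB. The order of the limits is essential to the construction. The code uses the exact list of possible ratios, and we give no bound on the power needed to approach the limit. The theorem makes no achievability claim for unquantized fading.
\end{remark}

\section{Conclusions}\label{sec:conc}

We have found the high-SNR average sum capacity of the two-user slowly fading MAC with generic gains for a range of two-state channels, for multi-state channels of limited spread, and in the limit of finely quantized Rayleigh fading. The results support the premise of~\cite{KT} that streams should be adapted to the joint state. They also show that Gaussian superposition does not in general realize the full benefit. The outer bound of Theorem~\ref{th:outer} applies to every finite-state law, but the capacity outside the stated ranges, and at finite SNR in general, remains open.

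\appendix

\section{Proof of Theorem~\ref{th:ach}}\label{app:ach}

An \emph{inner scheme} does not depend on $P$. It has a finite time-sharing variable $Q$ and finitely many streams. Given $Q$, their code symbols $U_j$ are independent, and each is Gaussian or finitely valued. Each user sends the sum of its symbols. In each state, the decoded set $D=D(\sigma)$ must satisfy
\begin{equation}\label{eq:joint}
r(A)\le I(U_A;Y_\sigma\,|\,U_{D\setminus A},Q)\qquad\text{for all }A\subseteq D .
\end{equation}
These are the usual conditions for joint decoding with the other streams treated as memoryless noise~\cite[Chs.~4 and~6]{EK}. After an arbitrarily small reduction of the rates, a random code succeeds in all of the finitely many states. Put $e(\sigma)=I(U_{D^c};Y_\sigma|U_D,Q)$.

\begin{lemma}\label{lem:base}
Every inner scheme gives
\[
\liminf_{P\to\infty}\,[\Cavg(P)-\tfrac12\log P]\ge\E\,r(D(\sigma))+c_0,
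\]
where $c_0=\min_\sigma\{\frac12\log(s_1+s_2)-r(D(\sigma))-e(\sigma)\}$.
\end{lemma}
\begin{proof}
Let $P_0$ exceed the power of each user in the inner scheme, and put $P'=P-P_0$. Give each user an additional base stream, decoded in every state, with symbols $B_i\sim\mathcal N(0,P')$ and rate $\frac14\log P'+\frac12c_0$.

We check~\eqref{eq:joint} for the enlarged scheme. Constraints that involve no base stream are unchanged. Suppose $A$ contains the base streams of a nonempty set $\mathcal B$ of users. Given $Q$ and the decoded symbols outside $A$, the entropy of $Y_\sigma$ is at least $h(\sum_{i\in\mathcal B}\sqrt{s_i}B_i)$. Given $Q$ and all decoded symbols, it is $h(N)+e(\sigma)$. Hence the mutual information is at least
\[
\tfrac12\log\Big(P'\sum_{i\in\mathcal B}s_i\Big)-e(\sigma).
\]
If $|\mathcal B|=2$, this is at least $r(A)$ by the definition of $c_0$. If $|\mathcal B|=1$, it exceeds $r(A)=\frac14\log P'+O(1)$ for large $P$. Words that violate the power constraint have vanishing probability and are replaced by zero.
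\end{proof}

We may use the limits in Table~\ref{tab:seg} when applying the lemma. Indeed, if~\eqref{eq:joint} holds in the limit, it holds for some finite $L$ and $d$ after all rates are multiplied by any factor below one.

To prove the theorem, define $a$ by $\mu=2a/(1+2a)$. The hypothesis gives $a\le\beta-1$, and hence
\begin{equation}\label{eq:small}
2C(a)\le C((1+\beta)a)\le C(2\beta a).
\end{equation}
Put $x=C(2\beta a)-2C(a)\ge0$ and $r=x+C(a)$. Each user has one inner stream of rate $r$. Its symbols follow an aligned segment of weight $x$ for the ratio $1$, and are $\mathcal N(0,a/\alpha_1)$ at other times.

In the mixed states, the conditions for decoding both streams reduce to
\[
r\le x+C(a),\qquad 2r\le2x+C((1+\beta)a).
\]
In $(\alpha_2,\alpha_2)$ they are $r\le x+C(\beta a)$ and $2r\le x+C(2\beta a)$. All of these hold by~\eqref{eq:small} and the choice of $x$. In $(\alpha_1,\alpha_1)$ neither stream is decoded, and $e=x+C(2a)$.

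Write $y=C(2\beta a)-C(2a)=C((\beta-1)\mu)$. Then
\[
2r=e+y,\qquad e=y-\log(1-\mu/2).
\]
Since $\mu\le\frac12$, we have $y\le\frac12\log\frac{1+\beta}2$. So the minimum defining $c_0$ is attained at $(\alpha_1,\alpha_1)$. Lemma~\ref{lem:base} gives the value
\[
(1-p^2)(e+y)+\tfrac12\log(2\alpha_1)-e=\tfrac12\log(2\alpha_1)+g(\mu),
\]
which proves the theorem.\qed

\section{Proof of Theorem~\ref{th:outer}}\label{app:outer}

Let $\mathsf N(V)=e^{2h(V)/n}$. For independent random vectors $V_1,\dots,V_K$ in $\mathbb R^n$ with densities and finite second moments,
\begin{equation}\label{eq:abbn}
(K-1)\,\mathsf N\Big(\sum_jV_j\Big)\ge\sum_{i=1}^K\mathsf N\Big(\sum_{j\ne i}V_j\Big).
\end{equation}
This inequality is due to Artstein, Ball, Barthe and Naor~\cite{ABBN}. See~\cite{MB}, and~\cite[Theorem~1]{MG} for arbitrary dimension.

\begin{lemma}\label{lem:epi}
Let $Z_1,Z_2\in\mathbb R^n$ be independent and bounded. Let $Y=Z_1+Z_2+N$ and $\mu=\frac1n\mmse(Z_1+Z_2|Y)$. Then
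\[
I(Z_1;Y)+I(Z_2;Y)\ge-n\log(1-\mu/2).
\]
\end{lemma}
\begin{proof}
Split $N$ into $K$ independent Gaussian pieces of equal variance. Add one piece to $Z_1$ and another to $Z_2$, and apply~\eqref{eq:abbn} to the resulting $K$ summands. With $F(t)=\mathsf N(Z_1+Z_2+\sqrt tN)$ and $t=1-1/K$, this gives
\[
F(1)+(K-2)\,[F(1)-F(t)]\ge\mathsf N(Z_1+\sqrt tN)+\mathsf N(Z_2+\sqrt tN).
\]
The identity in~\eqref{eq:immse}, applied to $Z_1+Z_2$, shows that $F'(1)=(1-\mu)F(1)$. Letting $K\to\infty$,
\[
(2-\mu)\,\mathsf N(Y)\ge\mathsf N(Z_1+N)+\mathsf N(Z_2+N)\ge2\sqrt{\mathsf N(Z_1+N)\,\mathsf N(Z_2+N)} .
\]
Take logarithms and use $I(Z_i;Y)=h(Y)-h(Z_{3-i}+N)$.
\end{proof}

We also need the fact that a decodable message hardly changes the MMSE. Suppose $\|Z\|^2\le cn$ and a message $W$ can be recovered from $Y$ with error probability $\epsilon$. Substitute the decoded value for $W$ in $\E[Z|Y,W]$. The estimate stays in the ball of radius $\sqrt{cn}$, so
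\begin{equation}\label{eq:dec}
\mmse(Z|Y)\le\mmse(Z|Y,W)+4cn\epsilon .
\end{equation}

Fix $\sigma$. Let $W_i$ collect the streams of user $i$ in $D(\sigma)$, and let $R_i$ be their total rate.

\medskip\noindent\textbf{Proof of~\eqref{eq:oa}.}
An observer of $Y_i=\sqrt{s_i}X_i+N$ can simulate the other user, and so can decode $W_i$. By Fano's inequality,
\[
nR_i\le I(W_i;Y_i)+o(n)=n\rho_i(s_i)-I(X_i;Y_i|W_i)+o(n).
\]
Given $W_i$, mutual information is still concave in the gain and vanishes at zero. Together with~\eqref{eq:immse} and~\eqref{eq:dec}, this yields
\[
I(X_i;Y_i|W_i)\ge\tfrac12\mmse(\sqrt{s_i}X_i|Y_i,W_i)\ge ns_i\rho_i'(s_i)-o(n).
\]
Summing over $i$ proves~\eqref{eq:oa}.

\medskip\noindent\textbf{Proof of~\eqref{eq:ob}.}
Write $Y=Y_\sigma$ and $W=(W_1,W_2)$. The chain rule gives $I(X_1;Y)=nI(\sigma)-n\rho_2(s_2)$, and also
\[
I(X_1;Y|W)\le I(X_1;Y,W_2|W_1)\le I(X_1;Y|W_1)+H(W_2|Y).
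\]
Since $I(W_1;Y)=I(X_1;Y)-I(X_1;Y|W_1)$, Fano's inequality yields
\[
nR_1\le nI(\sigma)-n\rho_2(s_2)-I(X_1;Y|W)+o(n).
\]
The same holds with the users exchanged. Given $W$, the two codewords are independent. Apply Lemma~\ref{lem:epi} for each value of $W$, then Jensen's inequality and~\eqref{eq:dec}:
\[
\sum_{i=1}^2I(X_i;Y|W)\ge-n\log\Big(1-\frac{\mmse(Z_\sigma|Y,W)}{2n}\Big)\ge-n\log\Big(1-\frac{\mu(\sigma)}2\Big)-o(n).
\]
Adding the two rate bounds proves~\eqref{eq:ob}.\qed

\section{Proof of Theorem~\ref{th:two}}\label{app:two}

\textbf{Converse.} Put
\[
\nu=\min\Big\{1-2p^2,\ \frac{2p^2(\beta+1)}{3(\beta-1)}\Big\},\qquad
\lambda_{12}=\frac{1-2p^2-\nu}{2pq},\qquad\lambda_{22}=\frac\nu{q^2}.
\]
These numbers are nonnegative. We have $\lambda_{22}\le2$ because $2p^2+2q^2\ge1$. We have $\lambda_{12}\le2$ because $q^2\le\frac12$ is equivalent to $1-2p^2\le4pq$.

In $(\alpha_1,\alpha_1)$, use~\eqref{eq:ob}. In the mixed states, use~\eqref{eq:mix} with $\lambda_{12}$. By~\eqref{eq:mu}, its two negative terms sum to at most $-\alpha_1\rho_i'(\alpha_1)$, where $i$ is the weak user. In $(\alpha_2,\alpha_2)$, use~\eqref{eq:mix} with $\lambda_{22}$ and drop those two terms. After averaging, the terms containing $\rho_i$ are
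\begin{equation}\label{eq:rhoterm}
c\,[\rho_i(\alpha_2)-\rho_i(\alpha_1)]-pq\,\alpha_1\rho_i'(\alpha_1),\qquad
c=p^2-pq(1-\lambda_{12})=\frac{p^2+q^2-\nu}2 .
\end{equation}
The bracket lies between $0$ and $(\beta-1)\alpha_1\rho_i'(\alpha_1)$. For the two possible values of $\nu$, the inequality $(\beta-1)c\le pq$ is respectively the second and the third condition in~\eqref{eq:range}. Hence~\eqref{eq:rhoterm} is nonpositive.

Let $\mu=\mu(\alpha_1,\alpha_1)$. Observing $X_0$ at gain $\alpha_2$ is equivalent to observing it at gains $\alpha_1$ and $\alpha_2-\alpha_1$ in independent noises. Given the first observation, the second has average conditional variance $1+(\beta-1)\mu$ per coordinate. The Gaussian entropy bound gives
\[
I(\alpha_2,\alpha_2)\le I(\alpha_1,\alpha_1)+C((\beta-1)\mu).
\]
Also $I(\alpha_1,\alpha_1)\le C(2\alpha_1P)$, and the mixed states have $I(\sigma)\le C(2\alpha_1P)+C(\frac{\beta-1}2)$. Therefore
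\[
\E R\le C(2\alpha_1P)+(1-2p^2-\nu)\,C\big(\tfrac{\beta-1}2\big)+g_\nu(\mu),
\]
where $g_\nu(\mu)=\nu C((\beta-1)\mu)+p^2\log(1-\mu/2)$. This function is concave, and
\[
g_\nu'(\tfrac12)=\nu\,\frac{\beta-1}{\beta+1}-\frac{2p^2}3\le0 .
\]
If $\nu=1-2p^2$, then $g_\nu=g$, and its maximum on $[0,1]$ is $G$. Otherwise $g_\nu'(\frac12)=0$, and the last two terms of the bound sum to at most $g(\frac12)\le G$.

\medskip\noindent\textbf{Achievability.}
If $\beta\ge3/2$, Theorem~\ref{th:ach} allows every $\mu\in[0,\frac12]$. Let $\beta<3/2$ and $\mu_0=\frac{2(\beta-1)}{2\beta-1}$. Direct differentiation shows that $g'(\mu_0)\le0$ exactly when
\[
p^2\ge\frac{\beta(\beta-1)}{(2\beta-1)^2}.
\]
The right side is below $3/16$. So $g$ attains $G$ in $[0,\mu_0]$, and Theorem~\ref{th:ach} applies.\qed

\section{Proof of Theorem~\ref{th:multi}}\label{app:multi}

\textbf{(i)} For generic gains, $\tilde c=\frac12\log\widetilde T$ is a function of the ratio $\xi$. Fix $z\in\mathbb R$ and put $x_\xi=(z-\tilde c(\xi))^+$. For each ratio $\xi$, use an aligned segment of weight $x_\xi$, with different segments disjoint in time. Each segment carries its own pair of streams, of rate $x_\xi$ each, whose symbols are zero outside it.

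By Table~\ref{tab:seg}, a state of ratio $\xi$ can decode all pairs except its own. With $x=\sum_\xi x_\xi$, it has $r(D)=2x-2x_\xi$ and $e=x_\xi$. Since $\frac12\log(s_1+s_2)+x_\xi\ge z$, we get $c_0\ge z-2x$. Lemma~\ref{lem:base} gives
\begin{equation}\label{eq:tent}
\liminf_{P\to\infty}\,[\Cavg(P)-\tfrac12\log P]\ge z-2\,\E(z-\tilde c)^+ .
\end{equation}
Let $z$ be the chosen median of $\tilde c$. Then $2(z-\tilde c)^+=\lambda(z-\tilde c)$, so the right side equals $\E[\lambda\tilde c]$.

\medskip\noindent\textbf{(ii)}
By~\eqref{eq:immse}, $\rho_i'(\infty)=0$. So the nonnegative measure $\pi_i=-d\rho_i'$ satisfies
\begin{equation}\label{eq:rep}
\rho_i(s)=\int\min(s,\theta)\,\pi_i(d\theta),\qquad s\rho_i'(s)=\int s\,\one\{s<\theta\}\,\pi_i(d\theta).
\end{equation}
Apply~\eqref{eq:mix} with $\lambda(\sigma)$. Off the diagonal, use
\begin{equation}\label{eq:share}
\mu(\sigma)/2\ge w(s_1,s_2)\,s_1\rho_1'(s_1)+w(s_2,s_1)\,s_2\rho_2'(s_2),
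\end{equation}
which follows from~\eqref{eq:mu}. On the diagonal, $\lambda$ has a constant value $\lambda_0$, and
\[
I(\alpha_m,\alpha_m)\le C(2\alpha_1P)+\rho_0(\alpha_m)-\rho_0(\alpha_1).
\]
Averaging, and using the symmetry of $\lambda$ and of the law of $\sigma$, we obtain
\begin{align*}
\E R\le\E[\lambda C(P\widetilde T)]&+\sum_{i=1}^2\E\big[(1-\lambda)\rho_i(S_1)-\kappa S_1\rho_i'(S_1)\big]\\
&+\lambda_0\sum_mp_m^2\big[\rho_0(\alpha_m)-\rho_0(\alpha_1)-\tfrac12\alpha_m\rho_0'(\alpha_m)\big].
\end{align*}
By~\eqref{eq:rep}, condition~\eqref{eq:H1} makes the first sum nonpositive, and~\eqref{eq:H0} does the same for the second.

\medskip\noindent\textbf{(iii)}
Take $w=\one\{s<s'\}$. For $\theta\le\alpha_1$, both sides of both conditions vanish. For $\theta>\alpha_1$, the left sides are at most $2(\alpha_\ell-\alpha_1)$, since $\E(1-\lambda)=0$. The right sides are at least $p_1(1-p_1)\alpha_1$ and $p_1^2\alpha_1$, respectively.\qed

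\section{Proof of Theorem~\ref{th:ray}}\label{app:ray}

Put $\delta=\E|\log(S_1/S_1^*)|+\mathbb P(S_1>S_1^*)$. The range $\alpha_1\le S_1^*<\alpha_\ell$ contributes at most $\eta$. Fineness forces $\alpha_1\to0$ and $\alpha_\ell\to\infty$, and the two tails contribute at most $2\alpha_1$ and $e^{-\alpha_\ell}/\alpha_\ell$. Hence $\delta\to0$.

\medskip\noindent\textbf{(i) Lower bound.}
Replacing $S_1+S_2$ by $\widetilde T$ changes its logarithm by $\sum_mp_m^2\log(\alpha_m/\alpha_1)\le\eta$ on average. Thus $\E|\tilde c-\frac12\log T|\le\delta+\eta/2$. Now use~\eqref{eq:tent} with $z=\frac12\log M$.

\medskip\noindent\textbf{(i) Upper bound.}
Here we take $\lambda=2\cdot\one\{T\le M\}$. Appendix~\ref{app:check} gives a sharing rule for which~\eqref{eq:H1} holds with this $\lambda$ and the unquantized gains. Apply~\eqref{eq:mix} and~\eqref{eq:share} at the quantized state, with $\lambda$ and $w$ evaluated at $(S_1^*,S_2^*)$. By~\eqref{eq:mu}, this is valid in diagonal states too.

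Next replace $S_i$ by $S_i^*$ in the resulting bound. The functions $\rho_i$ and $C(P(s_1+s_2))$ are $\frac12$-Lipschitz in the logarithm of each gain. If $S_i\le S_i^*$, concavity and~\eqref{eq:immse} give
\[
S_i\rho_i'(S_i)\ge S_i^*\rho_i'(S_i^*)-\tfrac12\log(S_i^*/S_i).
\]
Otherwise this term changes by at most $\frac12$. The replacement therefore costs at most $4\delta$ on average. By~\eqref{eq:rep} and~\eqref{eq:H1}, the terms containing $\rho_i$ then have nonpositive mean. Hence, for every $P$,
\[
\Cavg(P)\le\E[C(PT)\,|\,T\le M]+4\delta .
\]
Let $P\to\infty$ and then $\delta\to0$.

\medskip\noindent\textbf{(ii)}
The argument parallels the single-user calculation of~\cite{SS03}, along each ray of states. Fix a Gaussian superposition scheme. For every $\sigma\in(0,\infty)^2$, define
\[
J(\sigma)=\min_B\,\{r(B^c)+\phi_\sigma(B)\},
\]
where $B$ ranges over all sets of streams. The function $J$ is nondecreasing and is at most $C(P(s_1+s_2))$. It changes by at most $\frac12\max_i|\log(s_i/s_i')|$ between $\sigma$ and $\sigma'$.

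In an actual state with decoded set $D$, condition~\eqref{eq:gauss} and submodularity of $\phi_\sigma$ give
\[
r(B\cap D)\le\phi_\sigma(B\cup D^c)-\phi_\sigma(D^c)\le\phi_\sigma(B)-\phi_\sigma(B\setminus D).
\]
So some minimizer $B$ is disjoint from $D$, and $R(\sigma)\le J(\sigma)-\phi_\sigma(B)$.

Let $\zeta>1$, $k\ge1$ and $\psi(k)=\frac12(k-1-\log k)$. The inequality $\log x\le x-1$ shows that, for $v\ge0$,
\[
C(v)\ge\frac{kv}{2(1+v)}-\psi(k)\ge k\,\frac{C(\zeta v)-C(v)}{\zeta-1}-\psi(k).
\]
Since $J(\zeta\sigma)-J(\sigma)\le\phi_{\zeta\sigma}(B)-\phi_\sigma(B)$, it follows that
\begin{equation}\label{eq:J}
R(\sigma)\le J(\sigma)-k\,\frac{J(\zeta\sigma)-J(\sigma)}{\zeta-1}+\psi(k).
\end{equation}

Fix $t_0\in(0,1)$ and let $t_1=(1+\sqrt5)/2$. Put $k(t)=(1+t)/t^2$ on $[t_0,t_1]$ and $k(t)=1$ elsewhere. Then $tk(t)f(t)\ge\mathbb P(T>t)$ for $t\ge t_0$. Use $k=k(T)$ in~\eqref{eq:J} and replace $\sigma$ by $(S_1^*,S_2^*)$. This costs at most $\delta(1+2k(t_0)/(\zeta-1))$ on average, uniformly in the scheme and in $P$.

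The direction $V=(S_1^*,S_2^*)/T$ is independent of $T$. Given $V$, put $\jmath(t)=J(tV)$, so that $0\le t\jmath'(t)\le\frac12$ almost everywhere. Then
\begin{align*}
\E\,\jmath(T)&\le C(t_0P)+\int_0^\infty t\jmath'(t)\,k(t)f(t)\,dt,\\
\E\Big[k(T)\,\frac{\jmath(\zeta T)-\jmath(T)}{\zeta-1}\Big]&=\int_0^\infty t\jmath'(t)\,f_\zeta(t)\,dt,
\qquad f_\zeta(t)=\frac1{(\zeta-1)t}\int_{t/\zeta}^tk(v)f(v)\,dv .
\end{align*}
As $\zeta\downarrow1$, we have $f_\zeta\to kf$ almost everywhere, and $\int f_\zeta=\frac{\log\zeta}{\zeta-1}\int kf$. By Scheff\'e's lemma, $\|f_\zeta-kf\|_1\to0$. Let $P\to\infty$, then $\delta\to0$, then $\zeta\downarrow1$. The double upper limit in (ii) is at most $\frac12\log t_0+\E\psi(k(T))$.

Let $\gamma$ be Euler's constant and $E_1(x)=\int_x^\infty t^{-1}e^{-t}dt$. As $t_0\to0$,
\begin{align*}
\log t_0+\int_{t_0}^{t_1}(k-1)f\,dt&\to-\gamma-E_1(t_1)+t_1e^{-t_1},\\
\int_{t_0}^{t_1}f\log k\,dt&\to2\gamma+2E_1(t_1)-1+e^{-t_1}.
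\end{align*}
The bound therefore tends to $\frac12[1-3\gamma-3E_1(t_1)+(t_1-1)e^{-t_1}]=-0.4306\ldots$\qed

\section{A Sharing Rule for Rayleigh Fading}\label{app:check}

We verify~\eqref{eq:H1} for exponential gains and $\lambda=2\cdot\one\{T\le M\}$. Put $\tau=e^{-M}/2\approx0.093341$, $b=0.0405/\tau\approx0.43389$ and $s_0=M-0.9\approx0.778347$. Let $\Delta$ be the triangle with vertices $(0,M)$, $(0,M-b)$ and $(0.9,s_0)$. For $s\ne s'$, define
\[
w(s,s')=\tfrac12+\tau e^{s+s'}\,[\one_\Delta(s,s')-\one_\Delta(s',s)] .
\]
This is a sharing rule, because $s+s'\le M$ on $\Delta$.

Let $t_+(s)$ and $t_-(s)$ be $\tau$ times the lengths of $\{s':(s,s')\in\Delta\}$ and $\{s':(s',s)\in\Delta\}$. Then
\[
t_+(s)=0.045\,(0.9-s)^+,\qquad 0\le t_-(s)\le\min\{0.0869\,(s-s_0)^+,\ 0.0405\}.
\]
For $\theta\le M$, the left and right sides of~\eqref{eq:H1} are respectively
\[
\int_0^\theta(1-e^{-s}-4\tau s)\,ds\qquad\text{and}\qquad\int_0^\theta s\,\big[\tfrac12e^{-s}+\tau+t_+(s)-t_-(s)\big]\,ds .
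\]
The right side minus the left side is therefore
\[
\Psi(\theta)=\int_0^\theta s\,[t_+(s)-t_-(s)-u(s)]\,ds,\qquad u(s)=\frac{1-e^{-s}}s-\frac{e^{-s}}2-5\tau .
\]
For $\theta>M$, the difference has derivative $(\theta-1)e^{-\theta}>0$. So it suffices to prove that $\Psi\ge0$ on $[0,M]$.

We have
\[
e^su'(s)=\tfrac12-\int_0^1ve^{(1-v)s}dv\le0,\qquad e^su''(s)=\int_0^1v^2e^{(1-v)s}dv-\tfrac12 .
\]
The second expression increases with $s$ and is below $-0.02$ at $s=1.3$. Thus $u$ is decreasing, and it is concave on $[0,1.3]$. To within $10^{-6}$,
\[
u(0.35)=0.024699,\quad u'(0.35)=-0.044971,\quad u(1.15)=-0.030795,\quad u'(1.15)=-0.083066 .
\]
The tangents at these two points give
\[
u(s)\le0.0405-0.045s\ \text{ on }[0,0.9],\qquad u(s)\le0.0648-0.083s\ \text{ on }[0,1.3].
\]
We consider three intervals.
\begin{itemize}
\item On $[0,s_0]$, we have $t_-=0$ and $u\le t_+$, so $\Psi$ is nondecreasing. From
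$\int_0^\theta su(s)\,ds=\theta-\frac32+\frac12(3+\theta)e^{-\theta}-\frac52\tau\theta^2$
we get $\Psi(s_0)\approx0.005195-0.004417$, and in particular $\Psi(s_0)>0.00077$.
\item On $[s_0,1.27]$, we have $u+t_-\le0.0039s-0.0028$. So $\Psi$ falls by at most
$\int_{s_0}^{1.27}s\,(0.0039s-0.0028)\,ds<0.00065$.
\item On $[1.27,M]$, we have $u\le u(1.27)\le-0.0405\le-t_-$, so $\Psi$ is nondecreasing.
\end{itemize}
Hence $\Psi\ge0$, which is~\eqref{eq:H1}.\qed

\end{document}
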